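\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf On Horizon-Independent Planning and Limit Values for Worst-Case Control of Finite Partially Observed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how worst-case control with partial observations and additive costs depends on the time horizon. The system is finite and time-invariant, with stage costs in $[0,1]$. We assume no observability or recurrence. We prove that, for each $\epsilon>0$, a single dynamic program (DP) of fixed length yields a strategy with performance loss at most $\epsilon T$ for every horizon $T$. The strategy is deterministic, and the number of arithmetic operations it needs per stage is bounded independently of $T$. We also prove that the optimal cost per stage converges from every initial condition, with error $O((\log T)^{-1/(k+3)})$, where $k$ is the largest number of states consistent with one observation. The same limit arises under vanishing discount, although it can be strictly smaller than the optimal infinite-horizon average cost. The results follow from a theorem that transfers strategies between time scales in games with $(\max,+)$-linear dynamics.
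\end{abstract}

\section{Introduction}

A controller must often guarantee a bound on a cumulative quantity, such as energy or wear, when its sensors are imperfect and only the feasible sets of the disturbances are known. The classical solution is a dynamic program (DP) over an information state \cite{bertsekas,james,bernhard}. For additive costs, this information state records the largest cost that may have been accrued on the way to each possible state. Dave, Venkatesh and Malikopoulos \cite{dave} gave general definitions of exact and approximate information states for this problem, which were extended to discounted costs in \cite{daveinf}. However, long horizons remain an obstacle. Suppose that up to $k$ states are consistent with one observation. Even for costs in $\{0,1\}$, the information state can then take on the order of $t^{k-1}$ values at time $t$. The approximate DP of \cite{dave} still has one stage for each time step, and its loss bound has one error term for each stage.

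We ask whether a long horizon requires a long DP at all. A prior question is whether the optimal cost per stage converges. If the optimal cost is maximized over all initial observations, it is subadditive in the horizon, and convergence is immediate. From a given initial observation this argument fails. The agent may face irreversible decisions whose best timing is proportional to the horizon, so that no infinite-horizon strategy is nearly optimal (Section \ref{sec:example}).

Related models give conflicting indications. For partially observed Markov decision processes, the limit exists \cite{rsv} but cannot be approximated by any algorithm \cite{madani}. For stochastic games with a hidden state, it need not exist \cite{ziliotto}. In the non-stochastic setting, exact threshold problems for the infinite-horizon average cost are undecidable \cite{degorre,hunter}. The closest positive results cover two special cases. With no observations and an arbitrary initial state, the limit is a joint spectral radius of $(\max,+)$ matrices, which can be approximated \cite{colcombet,daviaud}. When the set of possible states never changes, the problem is an escape rate game. Such games have an infinite-horizon value \cite{akian}, which can be approximated under a positivity condition \cite{akianapprox}. To the best of our knowledge, neither convergence nor horizon-independent planning has been established for general finite systems.

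This paper makes three contributions, for finite time-invariant systems: (1) we obtain nearly optimal strategies for all horizons from one DP of fixed length (Theorem \ref{thm:plan}); (2) we prove that the rescaled DP converges to a continuous-time semigroup, at a rate that is uniform over all systems with a given number of states (Theorem \ref{thm:limit}); and (3) we extend the convergence to vanishing discount and to slowly varying costs (Theorem \ref{thm:weights}). All three rest on a tracking theorem (Theorem \ref{thm:track}).

The paper is organized as follows. Section \ref{sec:model} gives the model. Section \ref{sec:dp} presents the DP and the tracking theorem. Section \ref{sec:main} derives the results on planning and convergence. Section \ref{sec:example} contains an example, and Section \ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection{Notation and Preliminaries}

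We write $\|\cdot\|$ for the supremum norm of a vector or a function, and $\|\cdot\|_2$ for the Euclidean norm. Many of our functions are defined on a finite disjoint union of spaces $\mathbb R^I$. Such a function is \emph{$1$-Lipschitz} if it is so on each of these spaces, for the supremum norm. No relation between its values on different spaces is required. The zero vector of $\mathbb R^I$ is $0_I$.

\subsection{Problem Formulation}

We use the model of \cite{dave}. The state $X_t\in\mathcal X$ and the observation $Y_t\in\mathcal Y$ satisfy
\[
X_{t+1}=f(X_t,U_t,W_t),\qquad Y_t=h(X_t,N_t),
\]
with action $U_t\in\mathcal U$, disturbance $W_t\in\mathcal W$ and noise $N_t\in\mathcal N$. A strategy $\boldsymbol g=(g_0,g_1,\dots)$ selects $U_t=g_t(Y_{0:t},U_{0:t-1})$. The stage cost $c(X_t,U_t)$ is not observed.

Let $\mathcal X_y:=\{x:y\in h(x,\mathcal N)\}$ and $k:=\max_y|\mathcal X_y|$. Let $\mathcal S$ be the family of all nonempty subsets of the sets $\mathcal X_y$. After the first observation, the agent knows that $X_0$ lies in some $S\in\mathcal S$. Define
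\[
\mathcal J_T(\boldsymbol g;S):=\max\sum_{t=0}^{T-1}c(X_t,U_t),
\]
where the maximum is over $X_0\in S$ and all subsequent disturbances and noises. The optimal cost is $V_T(S):=\min_{\boldsymbol g}\mathcal J_T(\boldsymbol g;S)$. For $S=\mathcal X_{y_0}$, this is the initial value function of \cite{dave} for a problem with $T$ stage costs.

\begin{problem}\label{prob}
Given $\epsilon>0$, find strategies with $\mathcal J_T(\boldsymbol g;S)\le V_T(S)+\epsilon T$ for every $T$, using a DP whose size does not depend on $T$. Determine whether $V_T(S)/T$ converges.
\end{problem}

We work under the following assumptions.

\begin{assumption}
Every combination of feasible initial state, disturbances and noises can occur.
\end{assumption}

\begin{assumption}
The sets $\mathcal X,\mathcal U,\mathcal Y,\mathcal W,\mathcal N$ are finite.
\end{assumption}

\begin{assumption}\label{as:inv}
The functions $f,h,c$ do not depend on time, and $0\le c\le1$.
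\end{assumption}

The first two assumptions are also made in \cite{dave}. The bound on $c$ is a normalization. Some restriction on time dependence is necessary, since averages of an arbitrary cost sequence need not converge. Theorem \ref{thm:weights} relaxes Assumption \ref{as:inv} for the costs.

\section{Dynamic Programs and Time Scales}\label{sec:dp}

In this section, we first write the DP with a variable step size. We then embed it in a class of games that is suited to induction, and state the tracking theorem for that class.

\subsection{The Dynamic Program}

Let $\mathcal P$ be the disjoint union of the spaces $\mathbb R^S$, $S\in\mathcal S$. Given $p\in\mathbb R^S$ and $u\in\mathcal U$, an observation $y$ is \emph{feasible} if $S':=f(S,u,\mathcal W)\cap\mathcal X_y$ is nonempty. For a step $\delta\ge0$, define $F^\delta_{u,y}(p)\in\mathbb R^{S'}$ by
\[
F^\delta_{u,y}(p)(x'):=\max_{x\in S:\ x'\in f(x,u,\mathcal W)}\big(p(x)+\delta c(x,u)\big).
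\]
For $J:\mathcal P\to\mathbb R$, let
\[
\mathcal T_\delta J(p):=\min_{u\in\mathcal U}\ \max_{y\text{ feasible}}J\big(F^\delta_{u,y}(p)\big).
\]
Starting from $0_S$, the maps $F^1_{u,y}$ compute the largest accrued cost for each state consistent with the history. Subtracting the largest entry gives the accrued distribution of \cite{dave}. With $J_0(p):=\max_xp(x)$, backward induction and scaling give
\begin{equation}\label{eq:dp}
V_T(S)=\mathcal T_1^TJ_0(0_S)=T\cdot\mathcal T_{1/T}^TJ_0(0_S).
\end{equation}
Thus, comparing horizons amounts to comparing steps.

The operator $\mathcal T_\delta$ is nonexpansive for $\|\cdot\|$ and preserves $1$-Lipschitz functions. For such functions,
\begin{equation}\label{eq:step}
\|\mathcal T_\delta J-\mathcal T_{\delta'}J\|\le|\delta-\delta'|.
\end{equation}
Let $\mathcal F$ be the set of $1$-Lipschitz functions with $\mathcal T_0J=J$. This set does not depend on $c$. It contains $J_0$, because every state has a successor under every action.

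For $J\in\mathcal F$ and $\delta>0$, we interpolate the DP in time by
\[
\Phi^\delta(p,j\delta+\sigma):=\mathcal T_\delta^j\mathcal T_\sigma J(p),
\]
for integers $j\ge0$ and $0\le\sigma<\delta$. For $\tau<0$, set $\Phi^\delta(p,\tau):=J(p)$. By \eqref{eq:step} and $\mathcal T_0J=J$, the function $\Phi^\delta$ is $1$-Lipschitz in each of its two arguments. Moreover,
\begin{equation}\label{eq:exact}
\Phi^\delta(\cdot,\tau)=\mathcal T_\delta\Phi^\delta(\cdot,\tau-\delta),\qquad\tau\ge\delta.
\end{equation}

\subsection{Register Games}

\begin{definition}
A \emph{register game} with $d$ colors has finitely many \emph{modes}, each either \emph{live} or \emph{stopping}. A mode $q$ has a finite set $I_q$ of \emph{registers}, each with a color in $\{1,\dots,d\}$. In a live mode, every color occurs. A \emph{position} $z$ consists of a mode $q$ and real values $z(i)$, $i\in I_q$.

In a live mode $q$, player Min picks one of finitely many actions. Player Max then picks one of finitely many \emph{outcomes} of that action. An outcome consists of a mode $q'$ and a matrix $D\in([-1,1]\cup\{-\infty\})^{I_q\times I_{q'}}$. Every column of $D$ has a finite entry, and finite entries only join registers of equal color. With step $\delta>0$, the move takes time $\delta$ and leads to the position $z'$ with mode $q'$ and
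\[
z'(j)=\max_{i\in I_q}\big(z(i)+\delta D(i,j)\big).
\]
Both players see all moves. Play ends in a stopping mode.
\end{definition}

For $a\in\mathbb R^d$, the translate $z+a$ is obtained by adding $a_i$ to all registers of color $i$. For $\lambda>0$, the dilate $\lambda z$ is obtained by multiplying all registers by $\lambda$. We write $0_q$ for the position with mode $q$ and zero registers. For a fixed outcome, the move is nonexpansive and commutes with translations. Dilation by $\lambda$ turns a move with step $\delta$ into a move with step $\lambda\delta$.

For a live position $z$, let $B(z,R)$ be the set of positions, in any mode, in which each register is within $R$ of some register of $z$ of the same color. In particular, $B(0_q,R)=B(R):=\{z:\|z\|\le R\}$. A move with step $\delta$ takes $B(z,R)$ into $B(z,R+\delta)$. If $z'\in B(z,R)$ is live, then $B(z',R')\subseteq B(z,R+R')$.

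A position is \emph{$\zeta$-flat} if any two registers of equal color differ by at most $\zeta$, and \emph{flat} if it is $0$-flat. To \emph{flatten} a position, we raise each register to the largest value of its color. This moves a $\zeta$-flat position by at most $\zeta$, and it maps each set $B(z,R)$ into itself.

\begin{definition}
A $1$-Lipschitz function $\psi$ on all positions is a \emph{$\delta$-supersolution} on a set $B$ if, at every live $z\in B$, Min has an action for which every successor $z'$ with step $\delta$ satisfies $\psi(z')\le\psi(z)$.
\end{definition}

If $\psi$ is a $\delta$-supersolution on $B$, then $\psi(\cdot+a)$ is one on $B-a$. Furthermore,
\[
\psi^\lambda(z):=\lambda\psi(z/\lambda)
\]
is a $\lambda\delta$-supersolution on $\lambda B$.

\subsection{The Tracking Theorem}

The next result says that a guarantee for one step can be nearly met with any smaller step. The loss does not depend on the ratio of the two steps.

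\begin{theorem}\label{thm:track}
For all $n,m$ there is a computable constant $C$ such that, for each $\epsilon\in(0,1]$, some integer $K$ with $1\le K\le\exp(C\epsilon^{-n-2})$ has the following property. Consider a register game with at most $m$ modes and at most $n$ registers in each mode. Let $z_0$ be live, let $R\ge0$, and let $\psi$ be a $\delta$-supersolution on $B(z_0,R+K\delta)$. Then, for each step $\delta'\in(0,\delta]$, Min has a strategy from $z_0$ under which the position $z_\tau$ at every time $\tau\le R$ of the play satisfies
\begin{equation}\label{eq:track}
\psi(z_\tau)\le\psi(z_0)+\epsilon\tau+K\delta.
\end{equation}
This includes the time at which play stops, if it does.
\end{theorem}

\begin{proof}
See Appendices A - C.
\end{proof}

\begin{remark}
Holding each action for $\delta/\delta'$ moves does not prove this, because Max need not repeat an outcome, and repeating a $(\max,+)$ matrix does not scale it. We use three devices instead.

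First, if the registers of one color are separated by a large gap, we split the color in two and use induction. Separation at large gaps is a familiar tool for weighted automata; see, e.g., \cite{almagor}.

Second, along the flat positions, we steer a virtual position using an infimal convolution of $\psi$. This adapts control with a guide \cite{krasovskii} and the feedback construction of \cite{clarke}. With one mode and one register per color, the dynamics are translations, and convergence as the step vanishes is classical \cite{fleming,vieille}.

The third device is the main new step. It handles play that leaves a flat position and may return at any of unboundedly many scales. Min starts with a small copy $\psi^\lambda$ that matches the actual step, and enlarges the copy as time passes (Lemma \ref{lem:exc}).
\end{remark}

\section{Approximate Planning and Limit Values}\label{sec:main}

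In this section, we apply Theorem \ref{thm:track} to Problem \ref{prob}. The DP is a register game with two colors. Its modes are the sets $S\in\mathcal S$, all live. The entries of $p$ are the registers of the first color. The second color is a single \emph{clock}, which decreases by $\delta$ in each move. The outcomes of an action are the feasible observations. Thus, we can take $n=k+1$ and $m=2^{|\mathcal X|}$. We begin with a comparison of two steps.

\begin{lemma}\label{lem:compare}
Let $\epsilon\in(0,1]$, and let $K$ be given by Theorem \ref{thm:track} for these $n$ and $m$. Let $J\in\mathcal F$ and $0<\delta'\le\delta$, and let $\tau\ge0$ be a multiple of $\delta'$. From any $p\in\mathcal P$, tracking with step $\delta'$ for time $\tau$ leads to a vector $p'$ with
\begin{equation}\label{eq:upper}
J(p')\le\Phi^\delta(p,\tau)+2\epsilon\tau+6K\delta.
\end{equation}
Furthermore,
\begin{equation}\label{eq:compare}
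\|\Phi^{\delta'}(\cdot,\tau)-\Phi^\delta(\cdot,\tau)\|\le2\epsilon\tau+6K\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $z_0$ have registers $p$ and clock $\tau+(K+1)\delta$. The clock is at least $\delta$ on $B(z_0,\tau+K\delta)$. By \eqref{eq:exact}, $\Phi^\delta/2$ is a $\delta$-supersolution there. Theorem \ref{thm:track} gives
\[
\Phi^\delta(p',(K+1)\delta)\le\Phi^\delta(p,\tau+(K+1)\delta)+2\epsilon\tau+2K\delta.
\]
Since $\Phi^\delta$ is $1$-Lipschitz in the clock, \eqref{eq:upper} follows. The least bound on $J(p')$ that Min can guarantee is $\Phi^{\delta'}(p,\tau)$. This proves one half of \eqref{eq:compare}.

For the other half, consider the register game in which Min picks a map assigning a feasible $y$ to each $u$, and Max then picks $u$. It has the same modes and registers. Because $\min_{y(\cdot)}\max_u=\max_u\min_y$, its DP operator is $J\mapsto-\mathcal T_\delta(-J)$. We apply the same argument to $-\Phi^\delta/2$ in this game.
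\end{proof}

We can now solve the first part of Problem \ref{prob}.

\begin{theorem}\label{thm:plan}
For each $\epsilon\in(0,1]$ there is a length $T_0\le\exp(C\epsilon^{-k-3})$, where $C$ depends only on $|\mathcal X|$, with the following property. For every $T$ and $S\in\mathcal S$, the first $T_0$ stages of the DP, that is, the function $\Phi^1$ on $\mathcal P\times[0,T_0]$ for $J=J_0$, yield a deterministic strategy $\boldsymbol g$ with
\[
\mathcal J_T(\boldsymbol g;S)\le V_T(S)+\epsilon T.
\]
The number of reals that $\boldsymbol g$ stores, and the number of arithmetic operations and comparisons that it performs per stage, are bounded in terms of $\epsilon,|\mathcal X|,|\mathcal U|,|\mathcal Y|$ alone. For fixed $\epsilon$ and a fixed system with rational costs, all numbers used have $O(\log T)$ bits.
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

\begin{remark}
The function in Theorem \ref{thm:plan} is piecewise affine with finitely many pieces, and it is computed once for all horizons. The strategy takes $T$ as a parameter, which cannot be avoided (Section \ref{sec:example}). It is not a finite-state controller, since the stored numbers grow with $T$. Our constants are far too large for direct implementation.
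\end{remark}

Next, we show that the whole DP has a limit.

\begin{theorem}\label{thm:limit}
There are maps $\mathcal L_\tau:\mathcal F\to\mathcal F$, $\tau\ge0$, with $\mathcal L_{\tau+\tau'}=\mathcal L_\tau\mathcal L_{\tau'}$, such that for all $J\in\mathcal F$, $\delta\ge0$ and $T\ge2$,
\begin{equation}\label{eq:limit}
\|\mathcal T_\delta^TJ-\mathcal L_{T\delta}J\|\le T\delta\,\kappa_T.
\end{equation}
Here $\kappa_T:=C(\log T)^{-1/(k+3)}$, and $C$ is computable from $|\mathcal X|$. In particular, with $\gamma(S):=\mathcal L_1J_0(0_S)$,
\begin{equation}\label{eq:gamma}
\big|V_T(S)/T-\gamma(S)\big|\le\kappa_T,\qquad S\in\mathcal S.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix E.
\end{proof}

By \eqref{eq:gamma}, the limit $\gamma(S)$ exists and, for rational costs, can be computed to any accuracy. Our last result shows that it does not depend on how a patient agent weights the stages. For stochastic models, this property is called a general limit value \cite{renault}.

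\begin{theorem}\label{thm:weights}
Let $S\in\mathcal S$.

1) Let $\omega_t\ge0$ with $\sum_{t\ge0}\omega_t=1$, and let $V_\omega(S)$ be the optimal worst-case value of $\sum_t\omega_tc(X_t,U_t)$. For every integer $\ell\ge2$,
\[
|V_\omega(S)-\gamma(S)|\le\kappa_\ell+\ell\sum_{t\ge0}|\omega_{t+1}-\omega_t|.
\]
In particular, for $\omega_t=(1-\beta)\beta^t$, the value tends to $\gamma(S)$ as $\beta\uparrow1$.

2) Let $\tilde c:[0,1]\times\mathcal X\times\mathcal U\to[0,1]$ be continuous in its first argument. The optimal worst-case value of $\frac1T\sum_{t<T}\tilde c(t/T,X_t,U_t)$ converges as $T\to\infty$.
\end{theorem}

\begin{proof}
See Appendix F.
\end{proof}

\section{Example}\label{sec:example}

We illustrate the limit with an irreversible decision. A machine has a hidden type and must choose when to change its configuration. The states are $1,2,1',2'$. The action ``wait'' leaves the state unchanged, and the action ``switch'' sends $i$ to $i'$. Primed states are absorbing. The sensor reveals only whether the state is primed. The cost is $1$ in states $1$ and $2'$, and $0$ otherwise.

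Let $S=\{1,2\}$. If the first $j$ stages are spent in unprimed states, the worst-case total cost is $\max\{j,T-j\}$. Hence $V_T(S)=\lceil T/2\rceil$ and $\gamma(S)=1/2$. More generally, on $\mathbb R^S$,
\[
\mathcal L_\tau J_0(p)=\max\Big\{p(1),\ p(2),\ \frac{p(1)+p(2)+\tau}{2}\Big\}.
\]
An infinite-horizon strategy either switches at a fixed time or never switches. In both cases, its worst-case average cost tends to $1$. Thus, the limit in Theorems \ref{thm:limit} - \ref{thm:weights} differs from the infinite-horizon value considered in \cite{degorre,hunter,akian}, and the strategies in Theorem \ref{thm:plan} must depend on $T$.

\section{Conclusion}\label{sec:conclusion}

We showed that, for finite time-invariant systems, the horizon is not an intrinsic obstacle to approximate worst-case control with additive costs. One DP of fixed length gives a loss of at most $\epsilon$ per stage for all horizons. The rescaled DP converges to a semigroup, which also determines the vanishing-discount limit. We have not shown that the rate in \eqref{eq:gamma} is optimal. Natural next steps are to find sensor conditions that make $T_0$ practical and to treat continuous state spaces.

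\section*{Appendix A - Tracking Away from Flat Positions}

We fix $n$ and prove Theorem \ref{thm:track}, for all $m$ and $\epsilon$, by downward induction on the number $d$ of colors. If $d>n$, no mode is live and $K=1$ suffices. The property in the theorem persists when $K$ increases, so at the end we take the largest $K$ over all $d$.

In Appendices A - C, fix a game with $d\le n$ colors and at most $m$ modes. Let $\eta:=1/\lceil20/\epsilon\rceil$. Let $K'$ be given by the induction hypothesis for accuracy $\eta$, for $d+1$ colors and for $2^nm$ modes. Define the integers
\begin{align*}
G&:=(2n+1)K'/\eta,&\Gamma&:=8nG,\\
H&:=8m\,4^n\eta^{-n-1},&A&:=2^{H+H/\eta}/\eta.
\end{align*}

\begin{lemma}\label{lem:away}
Let $z_0$ be live, let $\psi$ be a $\delta$-supersolution on $B(z_0,R+\Gamma\delta)$, and let $0<\delta'\le\delta$. With step $\delta'$, Min can ensure
\[
\psi(z_\tau)\le\psi(z_0)+2\eta\tau+\Gamma\delta
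\]
at all times $\tau\le R$, up to and including the first time that the position is stopping or $\Gamma\delta$-flat.
\end{lemma}

\begin{proof}
By dilation, assume $\delta=1$. Min plays in \emph{phases}. A phase starts at a live position $z$ that is not $\Gamma$-flat. Some color then has two consecutive values that differ by more than $8G$. Label the registers of that color \emph{upper} or \emph{lower}, according to their side of this gap.

We define a split game with $d+1$ colors. Its modes are the original modes together with an arbitrary upper/lower labeling of that color. Such a mode is live if the original mode is live and both labels occur. The actions are unchanged. In an outcome, a new register of the split color is upper if it has a finite entry from an upper register. In that case, its entries from lower registers are replaced by $-\infty$. Otherwise, it is lower. We evaluate $\psi$ by ignoring the labels.

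In the set $B(z,3G)$ of the split game, each upper register exceeds each lower register by at least $2G\ge2$. Hence, on this set, the moves of the two games agree for all steps up to $1$. Suppose that the phase starts at time $\tau_0$, and let $R':=\min\{2G,R-\tau_0\}$. Since $K'\le G$, the function $\psi$ is a $1$-supersolution on the set $B(z,R'+K')$ of the split game. Min follows the strategy given by the induction hypothesis. The phase ends once its duration is at least $G$, or when the split game stops. At any time up to $R$ within the phase, $\psi$ has increased by at most $K'$ plus $\eta$ times the time spent in it.

It remains to count the phases. At most $\tau/G$ of them have lasted at least $G$ by time $\tau$. Every other phase, except possibly the last, ends because one label disappears. Call these phases \emph{short}. For each color, take the Lebesgue measure of the union of the intervals $[z(i),z(i)+G]$ over the registers of that color. Let $\mu(z)\in[0,nG]$ be the sum of these measures.

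After a move, every register is within $\delta'$ of an earlier register of its color. Hence, $\mu$ increases by at most $2n\delta'$. In the last move of a short phase, all new registers of the split color come from one side of the gap. The intervals on the other side are disjoint from the intervals on this side and have measure at least $G$. So $\mu$ increases by at most $2n\delta'-G$ in that move. There are therefore at most $n+2n\tau/G$ short phases by time $\tau$. The total increase of $\psi$ is at most
\[
\eta\tau+K'\big(n+1+(2n+1)\tau/G\big)\le2\eta\tau+\Gamma.\qedhere
\]
\end{proof}

\section*{Appendix B - Excursions from a Flat Position}

\begin{lemma}\label{lem:exc}
Let $s\ge\Gamma$ be an integer, and put $r:=s/\eta$ and $\rho:=As$. Let $\varphi$ be a $1$-supersolution on $B(2\rho)$. Let $\mathcal Q$ be a set of live modes with $|\varphi(0_q)|\le s$ for all $q\in\mathcal Q$, and let $0<\delta'\le1$. From any $0_q$ with $q\in\mathcal Q$, Min can play with step $\delta'$ and maintain a number $\lambda\in[\delta',1]$ such that
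\begin{equation}\label{eq:exc}
\tau\le\lambda\rho\quad\text{and}\quad\varphi^\lambda(z_\tau)\le\lambda s+10\eta\tau
\end{equation}
at all times $\tau$, up to and including a time at which one of the following occurs:

\emph{Exit:} the mode is not in $\mathcal Q$.

\emph{Return:} the mode is in $\mathcal Q$, $\tau\ge\lambda r$, and $z_\tau$ is $\lambda s$-flat.

\emph{Escape:} the mode is in $\mathcal Q$, $\tau\ge r$, and $\lambda=1$.
\end{lemma}

\begin{proof}
We first prove two facts about changing $\lambda$.

\textit{1) Large changes.} For $i\ge0$, let $\chi_i(z):=\varphi(2^irz)/(2^ir)$, for positions with $\|z\|\le1$ and mode in $\mathcal Q$. These functions are $1$-Lipschitz and take values in $[-2,2]$. We claim that some $j\in\{1,\dots,H\}$ satisfies
\begin{equation}\label{eq:pigeon}
\min_{0\le i<j}\chi_i\le\chi_j+\eta\quad\text{everywhere.}
\end{equation}
The domain has an $\eta/4$-net with at most $m(4/\eta)^n$ points. If \eqref{eq:pigeon} fails for $j$, then including $\chi_j$ lowers the running minimum by more than $\eta/2$ at some net point. At each net point, this happens fewer than $8/\eta$ times. So \eqref{eq:pigeon} fails for fewer than $H$ values of $j$, which proves the claim. Fix such a $j$.

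\textit{2) Small changes.} If $\lambda\le\lambda'\le(1+\eta)\lambda$ and the mode of $z$ is in $\mathcal Q$, then
\begin{align}
|\varphi^{\lambda'}(z)-\varphi^\lambda(z)|
&\le\lambda'|\varphi(z/\lambda')-\varphi(z/\lambda)|\nonumber\\
&\quad+(\lambda'-\lambda)|\varphi(z/\lambda)|\nonumber\\
&\le\eta\big(2\|z\|+\lambda s\big).\label{eq:slide}
\end{align}

\textit{3) The strategy.} Play ends at once if the mode leaves $\mathcal Q$. The \emph{switching times} are $t=2^ir\delta'$, $i\ge0$. They are multiples of $\delta'$. Until the first switching time, $\lambda=\delta'$. The function $\varphi^{\delta'}$ is a $\delta'$-supersolution on $B(2\delta'\rho)$, and Min keeps it from increasing.

At a switching time $t\le r$, Min replaces $\lambda$ by the largest $\lambda'\in\{\lambda,2\lambda,4\lambda,\dots\}$ such that
\[
\lambda'\le t/r\quad\text{and}\quad\varphi^{\lambda'}(z_t)\le\varphi^\lambda(z_t)+\eta t.
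\]
At a switching time $t>r$, Min replaces $\lambda$ by $\min\{1,(1+\eta)\lambda\}$, and declares an escape if the result is $1$. In both cases, $\lambda\le\min\{1,t/r\}$ after the switch.

From $t$ to $2t$, Min applies Lemma \ref{lem:away} to $\varphi^\lambda$, with $\delta=\lambda$. If the position is $\Gamma\lambda$-flat at any of these times, Min declares a return. Its conditions hold because $\Gamma\le s$ and $\lambda r\le t$.

\textit{4) The bound on $\tau/\lambda$.} Consider a switching time $t\le r$. The ratio $t/\lambda$ equals $2^ir$ for an integer $i\ge0$, and $\varphi^\lambda(z_t)=t\chi_i(z_t/t)$, where $\|z_t\|\le t$. At the first switching time, $i=0$. Between switching times, $i$ increases by one. Whenever $i=j$, inequality \eqref{eq:pigeon} forces a switch to a smaller $i$. Therefore, $\tau/\lambda\le2^Hr$ up to the first switching time beyond $r$.

That time is at most $2r$, and $\lambda>2^{-H}$ there. Since $(1+\eta)^{1/\eta}\ge2$, at most $H/\eta$ switches beyond time $r$ are needed to reach $\lambda=1$. Thus, play ends by time $2^{H/\eta}r$, and $\tau/\lambda\le2^{H+H/\eta}r=\rho$ throughout.

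The same bounds give $2t\le\lambda\rho$ whenever Lemma \ref{lem:away} is started at a time $t$. Then $B(z_t,t+\Gamma\lambda)\subseteq B(2\lambda\rho)$, and $\varphi^\lambda$ is a $\lambda$-supersolution on this set. So each use of that lemma is valid.

\textit{5) The bound on $\varphi^\lambda$.} Initially, $\varphi^\lambda\le\delta's$. At a switching time $t$, we have $\lambda s\le\eta t$ both before and after the switch. By the switching rule or by \eqref{eq:slide}, the switch raises $\varphi^\lambda(z_t)$ by at most $3\eta t$. The following use of Lemma \ref{lem:away} adds at most $\Gamma\lambda\le\eta t$, plus $2\eta$ per unit of time. The switching times up to $\tau$ sum to at most $2\tau$. Hence, $\varphi^\lambda(z_\tau)\le\delta's+2\eta\tau+8\eta\tau$, which gives \eqref{eq:exc}.
\end{proof}

\section*{Appendix C - Proof of Theorem \ref{thm:track}}

By dilation, assume $\delta=1$. Set
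\[
\bar\rho:=\Gamma(5A)^{2m+1},\qquad\alpha:=\frac1{4n\bar\rho^2},\qquad K:=\frac2\alpha.
\]
Then $\log K=O(\eta^{-n-2}+\log K')=O(\epsilon^{-n-2})$, with constants computable from $n$ and $m$. Also, $\alpha\|a\|_2^2\le1$ for every $a\in\mathbb R^d$ with $\|a\|\le2\bar\rho$.

\textit{1) The potential.} Define
\[
\Psi(z):=\min_{e\in\mathbb R^d}\big(\psi(z+e)+\alpha\|e\|_2^2\big).
\]
Since $\psi$ is $1$-Lipschitz, every minimizer satisfies $\|e\|_2\le1/\alpha$. It follows that $\psi-1/\alpha\le\Psi\le\psi$. The function $\Psi$ is $1$-Lipschitz. It is a $1$-supersolution on $B(z_0,R+\Gamma)$, because at $z$ Min can use the action that works for $\psi$ at $z+e$, where $e$ is a minimizer.

Min maintains a \emph{virtual position} $\tilde z$. It starts at $z_0$ and undergoes the same moves as the true position, but it is sometimes flattened. Let $\Sigma$ be the sum of the sizes of the flattenings so far. The two positions always have the same mode. Since moves are nonexpansive, their distance is at most $\Sigma$. Therefore,
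\begin{equation}\label{eq:account}
\Psi(z_\tau)\le Z:=\Psi(\tilde z)+\Sigma.
\end{equation}
At time $\tau$, the virtual position lies in $B(z_0,\tau)$. Min alternates between \emph{transits} and \emph{rounds}, starting with a transit.

\textit{2) Transits.} Min applies Lemma \ref{lem:away} to $\Psi$ until $\tilde z$ is $\Gamma$-flat, and then flattens it. After time $\tau$ in a transit, including this flattening, $Z$ has increased by at most $2\eta\tau+3\Gamma$.

\textit{3) Preparing a round.} A round starts at a live flat position $\tilde z=0_{q_0}+a_0$. Let $e_0$ be a minimizer in the definition of $\Psi$ there. Put $\xi:=-2\alpha e_0$ and
\begin{align*}
\varphi(z)&:=\psi(z+a_0+e_0)-\psi(0_{q_0}+a_0+e_0),\\
\Theta(z)&:=\Psi(z+a_0)-\Psi(0_{q_0}+a_0).
\end{align*}
If the round starts by time $R$, then $\varphi$ is a $1$-supersolution on $B(2\bar\rho)$, because $2\bar\rho+1/\alpha\le K$. Taking $e=e_0-a$ in the definition of $\Psi(z+a+a_0)$ gives, for all $z$ and $a$,
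\begin{equation}\label{eq:conv}
\Theta(z+a)\le\varphi(z)+\xi\cdot a+\alpha\|a\|_2^2.
\end{equation}
In particular, $\Theta\le\varphi$.

There are at most $2m$ numbers $|\varphi(0_q)|$ and $|\Theta(0_q)|$. So we can choose $s=\Gamma(5A)^i$, with $0\le i\le2m$, such that none of them lies in $(s,5As]$. Put $r=s/\eta$ and $\rho=As\le\bar\rho$. Let $\mathcal Q$ be the set of live modes for which both numbers are at most $s$. It contains $q_0$. For $q\in\mathcal Q$ and $\|a\|\le\rho$, applying \eqref{eq:conv} to the position $0_q+a$ and the translation $-a$ gives
\begin{equation}\label{eq:support}
\varphi(0_q+a)\ge\xi\cdot a-2s.
\end{equation}

\textit{4) Playing a round.} Min plays excursions as in Lemma \ref{lem:exc}, always with the same $\varphi$ and $\mathcal Q$. In each excursion, coordinates are translated so that it starts at some $0_q$. After a return, Min flattens the virtual position and starts the next excursion there. The round ends at the first exit, at the first escape, or at the first return at which the round has lasted at least $r$. Its duration is at most $r+\rho\le2\rho$.

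Consider a return after time $\tau$ in an excursion. The flattening has size at most $\lambda s\le\eta\tau$. It leads to a position $0_q+a'$ with $\|a'\|\le\tau\le\lambda\rho$. By \eqref{eq:support} at $a'/\lambda$ and by \eqref{eq:exc},
\[
\xi\cdot a'-2\lambda s\le\varphi^\lambda(0_q+a')\le12\eta\tau.
\]
Hence, $\xi\cdot a'\le14\eta\tau$. Let $a$ be the sum of the displacements $a'$ of the returns so far in the round, and let $\tau_1$ be their total duration. Then
\begin{equation}\label{eq:drift}
\|a\|\le2\rho,\qquad\xi\cdot a\le14\eta\tau_1,
\end{equation}
and the flattenings in the round have total size at most $\eta\tau_1$.

Next, let $q$ be any mode entered during an excursion. Since $\varphi^\lambda(z_\tau)\ge\lambda\varphi(0_q)-\tau$, \eqref{eq:exc} gives
\[
\varphi(0_q)\le s+(1+10\eta)\rho\le5\rho.
\]
By the choice of $s$, we obtain $\Theta(0_q)\le\varphi(0_q)\le s$. As $\|\tilde z-a_0\|\le2\rho$ and $\Theta$ is $1$-Lipschitz,
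\begin{equation}\label{eq:during}
\Theta(\tilde z-a_0)\le3\rho\quad\text{throughout the round.}
\end{equation}

\textit{5) The end of a round.} Suppose that a round of duration $\tau$ ends in a live mode $q$. We claim that it increases $Z$ by at most
\begin{equation}\label{eq:round}
20\eta\tau-3\Gamma.
\end{equation}
The increase of $\Psi(\tilde z)$ is the final value of $\Theta(\tilde z-a_0)$, and the increase of $\Sigma$ is at most $\eta\tau$. There are three cases.

If the round ends by a return, then $\tau\ge r$, so $\eta\tau\ge s\ge\Gamma$. By \eqref{eq:conv} and \eqref{eq:drift},
\[
\Theta(0_q+a)\le s+14\eta\tau+1\le16\eta\tau.
\]
The total increase is at most $17\eta\tau\le20\eta\tau-3\Gamma$.

If it ends by an escape, then again $\tau\ge r$. Let $z$ be the final position in the coordinates of the last excursion. Since $\lambda=1$, \eqref{eq:exc} gives $\varphi(z)\le s+10\eta(\tau-\tau_1)$. By \eqref{eq:conv} and \eqref{eq:drift}, $\Theta(z+a)\le16\eta\tau$, and we conclude as before.

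If it ends by an exit, then $q$ is live and $q\notin\mathcal Q$. Since $\Theta(0_q)\le\varphi(0_q)\le s$, we must have $\Theta(0_q)<-s$. By the choice of $s$, $\Theta(0_q)<-5\rho$. Thus, $\Theta(\tilde z-a_0)\le-3\rho\le-3\Gamma$, which proves \eqref{eq:round}.

\textit{6) Summing the increases.} Every transit except the first follows a round that satisfies \eqref{eq:round}. The term $-3\Gamma$ of that round cancels the term $3\Gamma$ of the transit. A last round that is unfinished, or that ends in a stopping mode, is covered by \eqref{eq:during}. Hence, at every time $\tau\le R$,
\[
Z\le\Psi(z_0)+20\eta\tau+3\Gamma+3\bar\rho.
\]
By \eqref{eq:account} and $\psi-1/\alpha\le\Psi\le\psi$,
\[
\psi(z_\tau)\le\psi(z_0)+20\eta\tau+6\bar\rho+1/\alpha.
\]
Since $20\eta\le\epsilon$ and $6\bar\rho\le1/\alpha$, this is \eqref{eq:track}. The induction is complete. \hfill$\square$

\section*{Appendix D - Proof of Theorem \ref{thm:plan}}

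Take $J=J_0$. Let $K$ correspond to accuracy $\epsilon/8$, and put $\ell:=\lceil24K/\epsilon\rceil$ and $T_0:=3\ell$. The bound on $T_0$ follows from $n=k+1$. If $T<\ell$, an optimal strategy can be read directly from $\Phi^1$.

For $T\ge\ell$, apply Lemma \ref{lem:compare} with $\delta'=1$, $\delta=T/\ell$, $\tau=T$ and $p=0_S$. Min's moves depend only on past actions and observations, so they define a control strategy $\boldsymbol g$. By \eqref{eq:upper} and \eqref{eq:compare},
\[
\mathcal J_T(\boldsymbol g;S)\le V_T(S)+\epsilon T/2+12KT/\ell\le V_T(S)+\epsilon T.
\]

Since $J_0$ is positively homogeneous, $\Phi^\delta(z)=\delta\Phi^1(z/\delta)$. On the set used in Lemma \ref{lem:compare}, the clock is at most $2T+(2K+1)\delta\le T_0\delta$. We may therefore replace $\Phi^1$ by the function $\bar\Phi$ obtained by clipping its clock argument to $[0,T_0]$. On each unit interval of the clock, $\Phi^1$ is built from affine functions by finitely many minima and maxima. So $\bar\Phi$ is continuous and piecewise affine. Below, ``bounded'' means bounded in terms of $\epsilon,|\mathcal X|,|\mathcal U|,|\mathcal Y|$. The number of pieces of $\bar\Phi$ is bounded.

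The strategy is a recursion with at most $n$ levels, one for each number of colors. Each level stores a virtual position, its mode, a bounded number of scalars, and the parameters of its current function. It obtains that function from the function of the preceding level by translations, dilations, added constants and at most one infimal convolution. Hence, on each mode, every function that is evaluated has the form
\[
z\mapsto\min_e\Big(\frac\nu2\,\bar\Phi\big((z+Pe+b)/\nu\big)+Q(e)\Big).
\]
Here $\nu>0$, $b$ is a vector, $e$ has at most $n^2$ components, $P$ is linear, and $Q$ is a strictly convex quadratic. On each piece of $\bar\Phi$, this is a quadratic program of bounded size. Enumerating its active constraints gives the value and a minimizer in a bounded number of arithmetic operations and comparisons.

Every phase and every excursion contains at least one move. So only a bounded number of phases, rounds and excursions can start between two moves. Preparing a round, making a switch (which has at most $H+1$ candidates) and selecting an action each take a bounded number of evaluations. This proves the bound on the work per stage.

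Finally, let the costs be rational, and work in the original units. Flattening only copies register values. So each virtual cost register is a sum of at most $T$ stage costs, and the virtual clock is the true clock. Each factor $\lambda$ lies in $[1/T,1]$. It equals $1$, or it is the ratio of steps at its level times a power of $2$ times a bounded power of $1+\eta$. All other parameters are computed from these numbers, the elapsed times and the parameters of the preceding level by a bounded number of operations. As the number of levels is bounded, all numbers have $O(\log T)$ bits. \hfill$\square$

\section*{Appendix E - Proof of Theorem \ref{thm:limit}}

Let $J\in\mathcal F$ and $\tau\ge0$. Rounding $\tau$ down to a multiple of $\delta'$ in \eqref{eq:compare} gives
\begin{equation}\label{eq:cauchy}
\|\Phi^{\delta'}(\cdot,\tau)-\Phi^\delta(\cdot,\tau)\|\le2\epsilon\tau+8K\delta
\end{equation}
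for all $0<\delta'\le\delta$. Since $\epsilon$ is arbitrary, $\Phi^\delta(\cdot,\tau)$ converges uniformly as $\delta\to0$. Denote the limit by $\mathcal L_\tau J$. It is $1$-Lipschitz in $p$ and in $\tau$, and $\mathcal L_0J=J$. By \eqref{eq:step} and \eqref{eq:exact},
\[
\|\mathcal T_0\Phi^\delta(\cdot,\tau)-\Phi^\delta(\cdot,\tau)\|\le2\delta,
\]
so $\mathcal L_\tau J\in\mathcal F$.

For $\tau>0$ and $\delta=\tau/j$, we have $\Phi^\delta(\cdot,\tau+\tau')=\mathcal T_\delta^j\Phi^\delta(\cdot,\tau')$. By nonexpansiveness, the right-hand side differs from $\mathcal T_\delta^j\mathcal L_{\tau'}J$ by $o(1)$ as $j\to\infty$. Taking the limit gives $\mathcal L_{\tau+\tau'}J=\mathcal L_\tau\mathcal L_{\tau'}J$.

Estimate \eqref{eq:limit} is trivial for $\delta=0$. For $\delta>0$, let $\delta'\to0$ in \eqref{eq:cauchy} with $\tau=T\delta$. This gives
\[
\|\mathcal T_\delta^TJ-\mathcal L_{T\delta}J\|\le T\delta\,(2\epsilon+8K/T).
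\]
Let $C_1$ be the constant of Theorem \ref{thm:track}, and choose $\epsilon=(2C_1/\log T)^{1/(k+3)}$. If $\epsilon\le1$, then $K\le\sqrt T$ and \eqref{eq:limit} follows. If $\epsilon>1$, it follows from the bound $2T\delta$, which holds because both functions are within $T\delta$ of $J$. Finally, \eqref{eq:gamma} is \eqref{eq:limit} with $\delta=1/T$, combined with \eqref{eq:dp}. \hfill$\square$

\section*{Appendix F - Proof of Theorem \ref{thm:weights}}

For part 1, divide time into blocks of length $\ell$, and replace the weights in block $i$ by their average $\delta_i$. This changes the cost of any trajectory by at most $\ell\sum_t|\omega_{t+1}-\omega_t|$. Let $\tau_j:=\ell(\delta_1+\dots+\delta_j)$. Discarding all blocks after the $j$-th changes the cost by at most $1-\tau_j$. The remaining problem has value
\[
\mathcal T_{\delta_1}^\ell\cdots\mathcal T_{\delta_j}^\ell J_0(0_S).
\]
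Apply \eqref{eq:limit} to the blocks one at a time, starting with the last. By nonexpansiveness and the semigroup property, this value is within $\tau_j\kappa_\ell$ of $\mathcal L_{\tau_j}J_0(0_S)$. Letting $j\to\infty$ proves the bound. For discounted weights, the total variation is $1-\beta$. We let $\beta\uparrow1$ and then $\ell\to\infty$.

For part 2, suppose first that $\tilde c$ is constant in time on each of $j$ intervals of length $1/j$. Let $\mathcal L^{(i)}$ be the semigroup for the cost on the $i$-th interval. The set $\mathcal F$ is the same for all costs. Applying \eqref{eq:limit} to each interval shows that the value converges to
\[
\mathcal L^{(1)}_{1/j}\cdots\mathcal L^{(j)}_{1/j}J_0(0_S).
\]
A continuous $\tilde c$ is a uniform limit of such costs. For every $T$, the value is $1$-Lipschitz in $\tilde c$ for the supremum norm. Hence, it also converges for $\tilde c$. \hfill$\square$

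\end{document}
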